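# The copy complexity of local affine-invariant parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Alrabiah, Arunachalam, Grewal, and Wright showed that testing degree-$d$ phase states on $m$ qudits takes $\Omega(m^{\lfloor (d-1)/2\rfloor})$ copies for fixed $d$. We determine how far this obstruction extends over a fixed prime field. We consider every parameter of a function $f$ on $\mathbb F_q^m$ that can be estimated by restricting $f$ to a random affine subspace of constant dimension. Its *order* is the least $s$ for which it is continuous in the Gowers $U^{s+1}$ norm.

We prove that estimating any such parameter of finite order $s\ge3$, to sufficiently small constant accuracy, takes $\Theta(m^{s-1})$ copies of the example state $\sum_x|x,f(x)\rangle$. This is a factor $m$ below its classical sample complexity. We also obtain tight bounds for phase states: $\Theta(m^{k-2})$ copies to estimate the $U^k$ norm for fixed $k\ge4$, and $\Theta(m^{d-1})$ copies to test degree $d$ for fixed $d\ge3$.

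## 1 Introduction

Many algebraic features of a function are visible on a small random subspace. Low degree is the best-known example. The Gowers norms and the densities of arithmetic progressions are others, and they belong to a general theory of affine-invariant testing [BFHHL13]. All of these tests evaluate the function at correlated points.

Copies of a quantum state offer no direct access to correlated points. Let $q$ be prime, let $\omega=e^{2\pi i/q}$, and let $\Sigma$ be a finite alphabet. A function $f:\mathbb F_q^m\to\Sigma$ has an *example state* and, when $\Sigma=\mathbb F_q$, a *phase state*:
$$|f\rangle=q^{-m/2}\sum_x|x,f(x)\rangle,\qquad |\psi_f\rangle=q^{-m/2}\sum_x\omega^{f(x)}|x\rangle .$$
Measuring the label of $|f\rangle$ in the Fourier basis produces $|\psi_f\rangle$ with probability $1/q$. Lower bounds for example states therefore apply to phase states.

Alrabiah, Arunachalam, Grewal, and Wright [AAGW26] proved that testing degree-$d$ phase states requires $\Omega\big(\binom{\lfloor m/2\rfloor}{\lfloor(d-1)/2\rfloor}\big)$ copies, and conjectured that the right order is $m^{d-1}$. They also suggested an explanation: copies behave like *passive samples* $(x,f(x))$ with $x$ uniform, up to a saving of a factor $m$. Low-degree testing takes $\Theta(m^d)$ passive samples [AHW16].

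Some algebraic tests do survive. Triangle-freeness can be tested [CNS24], and the $U^3$ norm can be estimated [AD25], with a number of copies independent of $m$. This leads to the following question.

> *Which algebraic tests can be run on copies of a state, and how many copies do the others need?*

### 1.1 Our results

Throughout, $q$, $\Sigma$, all degrees, and all accuracies are fixed, and $m\to\infty$. Algorithms must succeed with probability $2/3$. We count copies and place no limit on running time.

**Definition 1.1.** A *parameter* $\pi$ assigns a number in $[-1,1]$ to each $f:\mathbb F_q^m\to\Sigma$, for every $m$. It is *local* if for every $\varepsilon>0$ there are $k$ and $\varphi:\Sigma^{\mathbb F_q^k}\to[-1,1]$ such that
$$|\pi(f)-\mathbb E_A\,\varphi(f\circ A)|\le\varepsilon$$
for all large $m$ and all $f$. Here $A:\mathbb F_q^k\to\mathbb F_q^m$ is a uniformly random affine map.

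The *order* of $\pi$ is the least $s$ such that $|\pi(f)-\pi(g)|\to0$ whenever $m\to\infty$ and $\max_{a}\|\mathbf 1_{f=a}-\mathbf 1_{g=a}\|_{U^{s+1}}\to0$.

Every local parameter can be estimated with $O(1)$ classical queries. Order extends the true complexity of Gowers and Wolf [GW10]. From order three onward, it determines the copy complexity.

**Theorem 1.2 (Order determines copy complexity).** *Let $\pi$ be a local parameter of finite order $s\ge3$. For every sufficiently small constant $\varepsilon>0$, estimating $\pi(f)$ to within $\varepsilon$ takes*
$$\Theta(m^{s-1})\text{ copies of }|f\rangle,\qquad\text{or}\qquad\Theta(m^s)\text{ passive samples.}$$
*A parameter of order at most $2$ can be estimated with $O(m)$ copies.*

So the factor-$m$ saving proposed in [AAGW26] holds for all these parameters. The restriction $s\ge3$ is necessary, because the $U^3$ norm has order $2$ and needs only $O(1)$ copies.

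**Corollary 1.3.** *At sufficiently small constant accuracy:*

1. *For $k\ge4$, estimating $\|\omega^f\|_{U^k}$ takes $\Theta(m^{k-2})$ copies of $|\psi_f\rangle$.*
2. *For $5\le k\le q$, estimating the density of $k$-term progressions in $S\subseteq\mathbb F_q^m$ takes $\Theta(m^{k-3})$ copies of $|\mathbf 1_S\rangle$.*
3. *For $d\ge3$, testing whether a state is a degree-$d$ phase state takes $\Theta(m^{d-1})$ copies.*

Item 3 gives the exponent conjectured in [AAGW26]. Their bound also covers growing $q$ and $d$, which we do not treat.

The upper bounds cannot be obtained by identifying a promised phase state, a problem studied in [ABDY23] over $\mathbb F_2$ and in [ZL26] over $\mathbb F_q$. Our input is an arbitrary function. We show that $O(m^{d-1})$ copies still suffice to estimate its correlations with all degree-$d$ polynomials at once. Applying classical shadows [HKP20] directly would use $O(m^d)$.

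### 1.2 Technical overview

Call a set of points *$d$-independent* if every function on it agrees with a polynomial of degree at most $d$. Our lower bounds rest on the following statement.

**Theorem 1.4 (Unions of typical sets).** *For $d\ge3$ there is $c>0$ such that, for $t\le cm^{d-1}$, some set $\mathcal G\subseteq(\mathbb F_q^m)^t$ of density $1-o(1)$ has the following property. For all $X,X'\in\mathcal G$, the set of points occurring in $X$ or $X'$ is $d$-independent.*

In coding terms, the dual of the degree-$d$ Reed–Muller code corrects $t$ random errors. The bound of [ASW15, AAGW26] is of order $m^{\lfloor(d-1)/2\rfloor}$. As in [AAGW26], this kind of decodability implies that $t$ copies cannot tell a random polynomial from a random function.

To handle a general parameter, we use higher-order Fourier analysis to describe a function by boundedly many polynomials. We resample these polynomials and then replace those of high degree by random functions. The parameter detects this replacement, but the copies do not.

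For the upper bound, a derivative of a degree-$d$ polynomial can be learned from $O(m^{d-1})$ copies, as in [ABDY23]. We need derivatives in $O(m)$ directions, and we use the same copies for all of them. Only $q^{O(m^{d-2})}$ answers are plausible in each direction. This lets us choose one while disturbing each copy by $O(1/m)$. The argument draws on the link between privacy and gentle measurement [AR19], and on private selection among few high-scoring candidates [MT07, BNS13].

### 1.3 Future directions

At order two, it remains to decide which parameters need $O(1)$ copies and whether all the others need $\Theta(m)$. We also leave open the dependence on the accuracy and the case of growing degree.

## 2 Preliminaries

Write $\mathbb F=\mathbb F_q$, $e(\theta)=e^{2\pi i\theta}$, and $\partial_hP(x)=P(x+h)-P(x)$. The Gowers norms are defined by
$$\|F\|_{U^k}^{2^k}=\mathbb E_{x,h_1,\dots,h_k}\prod_{S\subseteq[k]}\mathcal C^{|S|}F\Big(x+\sum_{i\in S}h_i\Big),$$
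where $\mathcal C$ is complex conjugation. A *nonclassical polynomial* of degree at most $d$ is a map $\mathbb F^m\to\mathbb R/\mathbb Z$ whose $(d+1)$-fold derivatives vanish. For $x\in\mathbb F$, let $|x|\in\{0,\dots,q-1\}$ be its integer representative.

**Fact 2.1 [TZ12].** *Let $P$ be a nonclassical polynomial of degree at most $d$.*

1. *If $P(0)=0$, then $P$ takes values in $q^{-d}\mathbb Z/\mathbb Z$.*
2. *The degree of $qP$ is at most $\max(d-q+1,0)$.*
3. *For $0\le e_l<q$, the map $q^{-j-1}\prod_l|x_l|^{e_l}$ has degree at most $\sum_le_l+j(q-1)$.*
4. *We have $|\mathbb E\,F\,e(-P)|\le\|F\|_{U^{d+1}}$. Conversely, if $|F|\le1$ and $\|F\|_{U^{d+1}}\ge\delta$, then some such $P$ has $|\mathbb E\,F\,e(-P)|\ge c(\delta,d,q)>0$.*

A *model* consists of pairs $(d_i,h_i)$ with $d_i>h_i(q-1)$, the group $G=\prod_i(q^{-h_i-1}\mathbb Z/\mathbb Z)$, and a distribution $\Gamma(b)$ on $\Sigma$ for each $b\in G$.

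To *sample* the model on $\mathbb F^m$, choose independent uniformly random nonclassical polynomials $P_i$ of degree at most $d_i$, with values in the $i$th factor of $G$. Put $P=(P_i)_i$. Then label each $x$ independently according to $\Gamma(P(x))$.

**Fact 2.2 [BFHHL13].** *For all $\Sigma,k,\eta$ there is $C$ such that the following holds for large $m$. Every $F:\mathbb F^m\to\Sigma$ admits polynomials $P=(P_i)_i$ as above, with $|G|\le C$, such that:*

- *each fiber of $P$ has density $(1\pm\eta)/|G|$;*
- *if $\Gamma(b)$ is the law of $F(x)$ given $P(x)=b$, then $F\circ A$ is within total variation distance $\eta$ of a sample of this model on $\mathbb F^k$.*

This is the standard combination of the decomposition and equidistribution theorems; see also [HHL19]. One chooses a high-rank factor $P$ for which each $\mathbf 1_{F=a}-\mathbb E[\mathbf 1_{F=a}\mid P]$ is small in $U^{q^k}$. The generalized von Neumann inequality discards these differences. Equidistribution makes the $P_i\circ A$ nearly independent and uniform.

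**Fact 2.3 [HKP20].** *The expectations of $M$ observables of bounded Frobenius norm can be estimated simultaneously, to constant accuracy and with probability $0.99$, from $O(\log(2M))$ copies.*

## 3 Estimation lower bounds

In this section we assume Theorem 1.4, whose proof is deferred to Section 5.

### 3.1 Independent unions imply indistinguishability

**Lemma 3.1.** *Let $d\ge3$ and $\Phi:\mathbb F^m\times\mathbb F\to\Sigma$, and put $f_R(x)=\Phi(x,R(x))$. Let $R:\mathbb F^m\to\mathbb F$ be either a uniform polynomial of degree at most $d$ or a uniform function. For some $c=c(q,d)>0$, neither $cm^{d-1}$ copies of $|f_R\rangle$ nor $cm^d$ passive samples distinguish the two cases with advantage more than $o(1)$, uniformly in $\Phi$.*

*Proof.* Let $\rho_0,\rho_1$ be the two averaged $t$-copy states. Let $\Pi$ project the point registers onto $\mathcal G$.

The $(X,X')$ block of either state depends only on the law of $R$ on $X\cup X'$. For $X,X'\in\mathcal G$, that law is uniform in both cases. Hence $\Pi\rho_0\Pi=\Pi\rho_1\Pi$. Both states pass $\Pi$ with probability $1-o(1)$, so the gentle measurement lemma gives $\|\rho_0-\rho_1\|_1=o(1)$.

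For passive samples, $cm^d$ random points are $d$-independent with probability $1-o(1)$. This follows from Lemma 5.1 below, applied to $d$ disjoint blocks of coordinates. ∎

### 3.2 Lower bounds from indistinguishability

**Lemma 3.2.** *Fix a model and $\varphi:\Sigma^{\mathbb F^k}\to[-1,1]$. If $f$ is sampled from the model on $\mathbb F^m$, then $\mathbb E_A\varphi(f\circ A)$ converges in probability to the mean of $\varphi$ on a sample on $\mathbb F^k$.*

*Proof.* With probability $1-o(1)$, two random affine maps take the form $u\mapsto(u,0,0)$ and $u'\mapsto(0,u',1)$ in suitable affine coordinates $(u,u',\lambda)$, with all further coordinates zero.

Let $p,p'$ be polynomials on $\mathbb F^k$ of the type allowed for $P_i$. They are the two restrictions of
$$p(u)+p'(u')-p'(0)+|\lambda|\,(p'(0)-p(0)),$$
which has the allowed type by Fact 2.1(3). Restriction is thus a surjective homomorphism. The two restrictions of $f$ are therefore independent samples of the model, and Chebyshev's inequality finishes the proof. ∎

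**Theorem 3.3.** *Let $d\ge3$, and let $\pi$ be local of order at least $d$, possibly infinite. For some $\varepsilon>0$, estimating $\pi$ to within $\varepsilon$ requires $\Omega(m^{d-1})$ copies, or $\Omega(m^d)$ passive samples.*

*Proof.* By assumption there is $\varepsilon>0$ with the following property. In arbitrarily large dimensions there are $f,g$ with $|\pi(f)-\pi(g)|\ge12\varepsilon$ whose indicators are arbitrarily close in $U^d$.

Take $k,\varphi$ for this $\varepsilon$, and take $\eta$ small in terms of $\varepsilon,k,q,\Sigma$. Let $C$ be given by Fact 2.2 for the alphabet $\Sigma^2$. Fix one such pair $f,g$ at $U^d$ distance at most $\eta/C$.

Apply Fact 2.2 to $(f,g)$. We obtain polynomials $P$ and two models $\Gamma_f,\Gamma_g$ on the same group $G$. Their means of $\varphi$ differ by at least $8\varepsilon$.

*Matching the low-degree parts.* Let $j_i$ be the number of $j\in\{0,\dots,h_i\}$ with $d_i-j(q-1)\ge d$. Define
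$$H=\{b\in G:\ q^{j_i}b_i=0\text{ for all }i\}.$$
By Fact 2.1(2), a character of $G/H$ composed with $P$ is a phase of degree at most $d-1$. Expand the indicator of a coset $W$ of $H$ in these characters. Fact 2.1(4) gives
$$\big|\Pr[f=a,\ P\in W]-\Pr[g=a,\ P\in W]\big|\le\eta/C .$$
The fibers of $P$ are nearly equal. Hence the uniform averages $\bar\Gamma_f,\bar\Gamma_g$ over $W$ have total variation distance $\beta=O(\eta)$.

On $W$, replace $\Gamma_f$ by $(\Gamma_f+(\bar\Gamma_g-\bar\Gamma_f)_+)/(1+\beta)$, and change $\Gamma_g$ symmetrically. The coset averages now agree exactly. The means of $\varphi$ move by $O(q^k\eta)$, so they still differ by at least $6\varepsilon$.

By Lemma 3.2 and locality, an $\varepsilon$-accurate estimator for $\pi$ distinguishes samples of the two models on $\mathbb F^m$, for all large $m$.

*Removing the high-degree parts.* Consider a sample of either model, with freshly drawn $P_i$. Fix $i$. In hybrid $j$, we replace $P_i(x)$, independently for each $x$, by a uniform preimage of $q^jP_i(x)$ under multiplication by $q^j$. Hybrid $0$ is the original sample.

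Suppose $j<j_i$. By Fact 2.1(3), the law of $q^jP_i$ is unchanged by adding $R/q$, for any ordinary polynomial $R$ of degree at most $d$. Add such an $R$ uniformly at random, and condition on all the other randomness. Lemma 3.1 lets us replace $R$ by a uniform function. The result is exactly hybrid $j+1$.

After $O(1)$ steps, covering every $i$, the labels are drawn independently from the coset averages. This distribution is the same for both models. Hence the models cannot be distinguished with $cm^{d-1}$ copies or $cm^d$ passive samples. ∎

## 4 Learning polynomial correlations

Fix $d\ge2$. For $j\le d$, let $\mathcal P_j$ be the set of nonclassical polynomials of degree at most $j$ with values in $q^{-d}\mathbb Z/\mathbb Z$. Each is determined by its values on points with at most $j$ nonzero coordinates, so $|\mathcal P_j|=q^{O(m^j)}$.

Call a state *flat* if it has the form $q^{-m/2}\sum_x|x\rangle|\phi_x\rangle$ with unit vectors $\phi_x$. Example states and phase states are flat. Put $w_P=\mathbb E_x\,e(-P(x))\phi_x$.

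**Theorem 4.1.** *For fixed $\tau\in(0,1)$, an algorithm using $O(m^{d-1})$ copies always outputs a list $\mathcal L\subseteq\mathcal P_d$ of size $q^{O(m^{d-1})}$. If the input is flat, then with probability at least $0.9$ the list contains every $P$ with $\|w_P\|\ge\tau$.*

### 4.1 A stable choice of derivatives

Set $\alpha=\tau^2/10$ and $\kappa=\alpha^2/2$. Call $Q,Q'$ *correlated* if $|\mathbb E\,e(Q-Q')|\ge\kappa$. A set *covers* $Q$ if one of its members is correlated with $Q$. The next lemma adapts the derivative argument of [BV10, KLP12].

**Lemma 4.2.** *For $1\le j\le d$, each member of $\mathcal P_j$ is correlated with at most $q^{O(m^{j-1})}$ members.*

*Proof.* It suffices to count the $Q$ for which $\beta=\mathbb E\,e(Q)$ has $|\beta|\ge\kappa$. We have $\mathbb E_h\,e(-\partial_hQ(x))=\bar\beta\,e(Q(x))$. By sampling, $O(1)$ derivatives of $Q$ and a constant-precision value of $\beta$ determine $e(Q)$ to any fixed $L^2$ accuracy.

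This determines $Q$. Indeed, the value of a polynomial at a point is determined by its values at the other vertices of any $(d+1)$-cube through that point. Taking a random cube shows that distinct members of $\mathcal P_j$ differ on at least a $2^{-d-1}$ fraction of points. So their phases are a constant distance apart.

There are $|\mathcal P_{j-1}|^{O(1)}$ such descriptions. ∎

Let $\mathcal A$ be the compact set of vectors $a=(\operatorname{Re}\mathbb E\,g\,e(-Q))_{Q\in\mathcal P_{d-1}}$, where $g$ ranges over functions with $|g|\le1$.

Suppose $K$ pairwise uncorrelated polynomials have $a_Q\ge\alpha$. Cauchy–Schwarz gives $K\alpha\le\sqrt{K+K^2\kappa}$, and hence
$$K\le 2/\alpha^2.\tag{1}$$

For a direction $h$, let $a^h\in\mathcal A$ be the vector given by $g_h(x)=\langle\phi_x|\phi_{x+h}\rangle$. Then
$$\mathbb E_h\,a^h_{\partial_hP}=\|w_P\|^2.\tag{2}$$

To sample $g_h$, shift one copy by $h$, controlled on a qubit in the state $|+\rangle$. Measure $x$, and measure the control in the $X$ or $Y$ basis at random. This yields a uniform $x$ and a value $\xi\in\{\pm2,\pm2i\}$ with $\mathbb E[\xi\mid x]=g_h(x)$. With two ancilla qubits, it is a projective measurement.

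Given $t$ outcomes $z=((x_i,\xi_i))_i$, define
$$\hat a_Q=\frac1t\sum_i\operatorname{Re}\big(\xi_ie(-Q(x_i))\big),\qquad b_Q=\big(\hat a_Q-\operatorname{dist}_\infty(\hat a,\mathcal A)-\alpha\big)_+ .$$
For each $Y\subseteq\mathcal P_{d-1}$ with $|Y|\le2/\alpha^2$, define
$$u_Y(z)=\Big(\min\Big\{\alpha,\ \min_{Q\in Y}b_Q,\ 2\alpha-\max_{Q\text{ not covered by }Y}b_Q\Big\}\Big)_+ .$$
An empty minimum is $+\infty$ and an empty maximum is $0$.

**Lemma 4.3.** *There are unit vectors $v(z)$, supported on $\{Y:u_Y(z)>0\}$, such that changing one outcome changes $v(z)$ by $O(m^{d-2}/t)$.*

*Proof.* Let $a\in\mathcal A$ be nearest to $\hat a$. If $b_Q>0$, then $a_Q>\alpha$. By (1) and Lemma 4.2, $b$ has $q^{O(m^{d-2})}$ nonzero entries. So for every $z$, at most $L=q^{O(m^{d-2})}$ sets $Y$ have $u_Y>0$.

Also, a maximal pairwise uncorrelated subset $Y$ of $\{Q:b_Q\ge\alpha\}$ has $u_Y=\alpha$.

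Put $\lambda=\alpha^{-1}\ln(1+\sqrt L)$ and $\tilde v_Y=e^{\lambda u_Y}-1$. Then $\|\tilde v\|\ge\sqrt L$. Changing one outcome changes each $u_Y$ by at most $8/t$. It therefore changes $\tilde v$ by at most
$$(e^{8\lambda/t}-1)\big(\|\tilde v\|+\sqrt{2L}\big)=O(\lambda/t)\,\|\tilde v\|$$
when $t\ge\lambda$; for smaller $t$ the claim is trivial. Take $v=\tilde v/\|\tilde v\|$. ∎

### 4.2 Reusing the copies

*Proof of Theorem 4.1.* Choose $r=C_1m$ independent uniform directions and take $t=C_2m^{d-1}$ copies, where $1\ll C_1\ll C_2$. A *site* is one copy together with its ancillas for all rounds.

In the round for direction $h$, apply the isometry
$$V=\sum_z\Pi_z\otimes|v(z)\rangle,$$
where $\Pi_z$ is the projector for the outcomes $z$. At the end, measure the $r$ output registers to obtain sets $Y_1,\dots,Y_r$.

*Disturbance.* Let $E_i$ project site $i$ onto the orthogonal complement of its initial state. Let $V_i$ be $V$ with the $i$th argument of $v$ held at a fixed value. Then $V_i$ commutes with $E_i$, and $\|V-V_i\|=O(m^{d-2}/t)$ by Lemma 4.3.

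So each round increases $\|E_i\Psi\|$ by $O(m^{d-2}/t)$, where $\Psi$ is the current state. At all times,
$$\|E_i\Psi\|\le\zeta:=O(C_1/C_2).$$

*Accuracy.* Write $\Psi=\sum_S\Psi_S$, where $S$ is the set of sites on which $E_i=1$. The part with $|S|>\zeta t$ has squared norm at most $\zeta$.

Let $\Pi$ project onto the outcomes with $\|\hat a-a^h\|_\infty>\alpha$. In $\Psi_S$, the sites outside $S$ give independent, undisturbed samples. If $|S|\le\zeta t$, the remaining sites move each average by at most $4\zeta$. Hoeffding's inequality and a union bound over $Q$ give
$$\|\Pi\Psi_S\|^2\le q^{O(m^{d-1})}e^{-\Omega(\alpha^2t)}.$$
There are $e^{O(\zeta\log(1/\zeta)t)}$ such sets $S$. For large $C_2$, we conclude that $\|\Pi\Psi\|^2\le\zeta+o(1)$.

Call a round *good* if its output covers every $Q$ with $a^h_Q\ge5\alpha$. When $\|\hat a-a^h\|_\infty\le\alpha$, each such $Q$ has $b_Q\ge2\alpha$, so every $Y$ with $u_Y>0$ covers it. Each round is therefore bad with probability at most $\zeta+o(1)$. With probability $0.99$, fewer than $\tau^2r/8$ rounds are bad.

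*The list.* Fix $c_0$ with $q^{-c_0}\le\tau^2/4$. Let $\mathcal L_0$ consist of the $P$ for which the directions $h_j$ with $Y_j$ covering $\partial_{h_j}P$ span a subspace of codimension less than $c_0$.

Such a $P$ is specified by a basis among these directions, its derivatives along that basis, at most $c_0$ further derivatives, and $P(0)$. By Lemma 4.2,
$$|\mathcal L_0|\le2^r\big(q^{O(m^{d-2})}\big)^m q^{O(m^{d-1})}=q^{O(m^{d-1})}.$$
Output the set $\mathcal L$ of polynomials covered by $\mathcal L_0$. It also has size $q^{O(m^{d-1})}$.

Choose a maximal pairwise uncorrelated set of polynomials with $\|w_P\|\ge\tau$. If it has $K$ members, the Gram matrix of their phases gives $K\tau^2\le1+K\kappa$. So $K=O(1)$, and it suffices to show that each member $P$ lies in $\mathcal L_0$.

By (2), at least a $\tau^2/2$ fraction of directions have $a^h_{\partial_hP}\ge5\alpha$. Apply a Chernoff bound and a union bound over the at most $q^{c_0m}$ subspaces of codimension $c_0$. With probability $1-o(1)$, each of these subspaces misses at least $\tau^2r/8$ sampled directions of this kind. One of those rounds is good. Hence $P\in\mathcal L_0$. ∎

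### 4.3 Proofs of the main results

*Proof of Theorem 1.2.* The lower bounds are Theorem 3.3.

For the upper bound, apply Theorem 4.1 to $|f\rangle$ with $d=\max(s,2)$. The coordinates of $w_P$ are $w_P(a)=\mathbb E\,\mathbf 1_{f=a}\,e(-P)$. Since $\sum_bw_0(b)=1$, we have $w_P(a)=w_P(a)\sum_b\overline{w_0(b)}$. This is the expectation of a rank-one operator of bounded norm. By Fact 2.3, $O(m^{d-1})$ fresh copies estimate all these numbers for $P\in\mathcal L$ to within $\tau$.

Choose any function $g$ whose correlations are within $\tau$ of the estimates on $\mathcal L$ and at most $\tau$ in absolute value outside $\mathcal L$. One exists, namely $f$. Each $\mathbf 1_{f=a}-\mathbf 1_{g=a}$ has correlation at most $2\tau$ with every phase of degree at most $d$. By Fact 2.1 it is small in $U^{d+1}$, and hence in $U^{s+1}$. For small enough $\tau$, output $\pi(g)$.

With passive samples, Hoeffding's inequality estimates all the correlations from $O(\log|\mathcal P_s|)=O(m^s)$ samples. ∎

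*Proof of Corollary 1.3.* A random polynomial of degree $j$ takes independent uniform values on any nondegenerate $j$-cube. So its indicators are $o(1)$-close in $U^j$ to those of a random function.

(1) The parameter $\|\omega^f\|_{U^k}^{2^k}$ is local and has order at most $k-1$. It equals $1$ on polynomials of degree $k-1$ and is $o(1)$ on random functions. Its order is thus exactly $k-1$, which gives the lower bound.

For the upper bound, apply Theorem 4.1 to $|\psi_f\rangle$, and estimate $w_P\overline{w_{P'}}$ for $P,P'\in\mathcal L$ to within $\tau^2$. This determines all $w_P$ to within $O(\tau)$, up to one common phase. The norm ignores that phase, so we finish as above.

(2) The density is local, and has order at most $k-2$ by the generalized von Neumann inequality. The zero set of a random polynomial of degree $k-2$ has progression density $q^{-(k-1)}+o(1)$. That of a random function has density $q^{-k}+o(1)$. So the order is $k-2$.

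(3) A random phase state has overlap $o(1)$ with every degree-$d$ phase state, so Lemma 3.1 gives the lower bound. For the upper bound, run Theorem 4.1 and use Fact 2.3 to estimate the fidelity with each ordinary polynomial in $\mathcal L$. Accept if one is close to $1$. Soundness uses only these final estimates, so it holds for inputs that are not flat. ∎

## 5 Unions of typical sets in Reed–Muller codes

We now prove Theorem 1.4. A *relation* of degree $j$ and size $N$ is an identity $\sum_{i=1}^Nc_ix_i^{\otimes j}=0$ with all $c_i\ne0$.

The difficulty is that a set and a translate of it nearly satisfy a relation. We show that this is essentially the only obstruction. If half the points of a relation are random, then many of its points become proportional modulo a small subspace.

### 5.1 On random product tensors

**Lemma 5.1.** *Let $S\subseteq(\mathbb F^k)^{\otimes j}$ be a subspace with $\dim S<(k/2)^j$. For independent uniform $z_1,\dots,z_j$, we have $\Pr[z_1\otimes\dots\otimes z_j\in S]\le jq^{-k/2}$.*

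*Proof.* Put $S_z=\{y:z\otimes y\in S\}$. For linearly independent vectors $z$, the dimensions of the $S_z$ sum to at most $\dim S$. So the $z$ with $\dim S_z\ge(k/2)^{j-1}$ span fewer than $k/2$ dimensions. Condition on $z_1$ avoiding that span, and induct on $j$. ∎

Call a family of vectors *$(a,b)$-spread* if, after deleting any fewer than $a$ members, it still spans at least $b\ge1$ dimensions.

**Lemma 5.2.** *Let $(\Delta_i)$ be $(a,b)$-spread with $a\le b(k/2)^j$, and let the $z_{il}\in\mathbb F^k$ be independent and uniform. For $0<\theta<1$, the tensors $\Delta_i\otimes z_{i1}\otimes\dots\otimes z_{ij}$ have rank at most $(1-\theta)a$ with probability at most $2^a(jq^{-k/2})^{\theta a}$.*

*Proof.* Reveal $a$ of the tensors one at a time, and let $S$ be the current span. The unused $\Delta_i$ include $b$ independent vectors. One of these has $\dim\{y:\Delta_i\otimes y\in S\}\le\dim S/b<(k/2)^j$. Reveal its tensor. By Lemma 5.1, the rank fails to grow with probability at most $jq^{-k/2}$. Take a union bound over the set of failing steps. ∎

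Taking $b=1$ and $\Delta_i=1$ covers $a$ independent product tensors.

### 5.2 Relations through random points

Call a degree-$d$ relation of size $N$ in $\mathbb F^m$ *reducible* if there is a subspace $B$ with
$$\dim B\le C_0(1+N/m^{d-2})$$
such that the nonzero images of its points in $\mathbb F^m/B$ lie on at most $0.9N$ lines through the origin. Here $C_0$ is a large constant.

**Proposition 5.3.** *For $d\ge3$ there are $\gamma,c_1>0$ such that the following holds for large $m$. Let $C_0\le N\le c_1m^{d-1}$ and $w=\lceil N/2\rceil$. At most a $q^{-\gamma mN}$ fraction of the tuples $(x_1,\dots,x_w)$ extend to an irreducible degree-$d$ relation of size $N$.*

*Proof.* View the $N$ points as the columns of a matrix, so each row lies in $\mathbb F^N$. Let $\theta\le10^{-5}$ be a constant chosen below, and take $c_1$ small in terms of $\theta$. Call the first $\lfloor\theta m/10\rfloor$ rows the *head*, and write $\bar x_i$ for the head of $x_i$.

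Apply Lemma 5.2 to $d-1$ disjoint blocks of the head. Except for a $q^{-\Omega(\theta^2mN)}$ fraction of tuples, the tensors $\bar x_i^{\otimes(d-1)}$ with $i\le w$ have rank at least $(1-\theta)w$. Discard the exceptions.

Fix the head of all $N$ points and the coefficients. There are at most $q^{\theta mN/5}$ choices. Every remaining row must lie in
$$K=\Big\{r\in\mathbb F^N:\ \sum_ic_ir_i\,\bar x_i^{\otimes(d-1)}=0\Big\}.$$
We have $\dim K\le(1+\theta)w$. The vectors of $K$ supported on $[w]$ form a space of dimension at most $\theta w$.

The choices for which $\dim K|_{[w]}\le(1-\theta)w$ contribute at most $q^{\theta mN/5+(1-\theta)wm}$ tuples, which is small enough. So assume $\dim K|_{[w]}>(1-\theta)w$.

**Claim.** *If the remaining rows are independent and uniform in $K$, they form an irreducible relation with probability at most $q^{-\gamma_0mN}$, where $\gamma_0>0$ does not depend on $\theta$.*

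Given the claim, these choices contribute at most $q^{\theta mN/5+(1+\theta)wm-\gamma_0mN}$ of the $q^{wm}$ tuples. Taking $\theta\le\gamma_0/4$ proves the proposition.

To prove the claim, choose a set $J$ of coordinates on which $K$ projects bijectively, using coordinates outside $[w]$ first. Then $|J\cap[w]|\le\theta w$ and $|J|\ge(1-\theta)w$. It follows that
$$K|_{J^c}\text{ has codimension at most }3\theta w\text{ in }\mathbb F^{J^c}.\tag{3}$$
Write $r_{J^c}=Mr_J$ for $r\in K$. Choose a largest $I\subseteq J^c$ for which there are disjoint $J_1,J_2\subseteq J$ with $M_{I,J_1}$ and $M_{I,J_2}$ both invertible.

We will use disjoint *groups* of $k=\lfloor m/(4d)\rfloor$ rows outside the head. Write $z_{il}$ for the part of $x_i$ in group $l$. The identities below are linear in each group. Their probability can therefore only increase if the rows of a group are drawn from a subspace of $K$.

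*Case 1: $|I|\ge N/1000$.* A relation implies
$$\sum_ic_i\,y_i\otimes z_{id}=0,\qquad\text{where }y_i=z_{i1}\otimes\dots\otimes z_{i,d-1}.$$
For $l=1,2$, draw group $l$ from the vectors of $K$ that vanish on $J\setminus J_l$. Then $y_i=0$ for all $i\in J$, while the $z_{il}$ with $i\in I$ are independent and uniform.

By Lemma 5.2, the $y_i$ have rank at least $|I|/2$, except with probability $q^{-\Omega(mN)}$. By (3), the map $r\mapsto\sum_ic_ir_iy_i$ then has rank at least $N/4000$ on $K$. All $k$ rows of group $d$ must lie in its kernel. This has probability $q^{-\Omega(mN)}$.

*Case 2: $|I|<N/1000$.* Let $K'$ consist of the vectors of $K$ that vanish on $I\cup J_1\cup J_2$.

Fix $i\in J^c\setminus I$. Consider row $i$ of the Schur complements of $M_{I,J_1}$ and of $M_{I,J_2}$, restricted to columns outside $J_1\cup J_2$. Both rows express $r_i$ in terms of $r_J$ on $K'$. If they had nonzero entries in two distinct columns, one from each row, we could enlarge $I$. So one of them has at most one nonzero entry.

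Thus each coordinate either vanishes on $K'$ or satisfies $r_i=\lambda_ir_j$ there, for some $j\in J$ and $\lambda_i\ne0$. In the latter case assign $i$ to the *class* of one such $j$. Each $j\in J$ is assigned to its own class, with $\lambda_j=1$. Define
$$\Delta_j=\sum_{i\text{ in the class of }j}c_i\lambda_i^{d-1}x_i .$$
Choose $J'\subseteq J$ on which $K'$ projects bijectively. Then $|J'|\ge|J|-3|I|\ge0.49N$. Set $a=\lceil N/100\rceil$ and $b=\lceil a/(k/2)^{d-2}\rceil$.

Split all the rows into two nearly equal halves, and condition on one half $H$. Suppose that $(\Delta_j|_H)_{j\in J'}$ is $(a,b)$-spread. Take groups $2,\dots,d$ from the other half. A relation implies $\sum_ic_i\,x_i|_H\otimes z_{i2}\otimes\dots\otimes z_{id}=0$. Once these groups are drawn from $K'$, this reads
$$\sum_{j\in J}\Delta_j|_H\otimes z_{j2}\otimes\dots\otimes z_{jd}=0 .$$

Omit the last tensor factor. By Lemma 5.2, the resulting tensors have rank at least $a/2$, except with probability $q^{-\Omega(mN)}$. Each row of group $d$ then satisfies at least $a/2-3|I|\ge N/500$ independent linear conditions. So a relation occurs with probability $q^{-\Omega(mN)}$.

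It remains to treat the event that the family is spread on neither half. Then all but $2a$ of the $\Delta_j$ with $j\in J'$ lie in a subspace $B$ of dimension less than $2b$.

Since $|J'|\ge0.49N$, at least $0.23N$ of these classes have size one or two. At least $0.2N$ of those have $\Delta_j\in B$. Modulo $B$, each such class is a zero vector or a linearly dependent pair. So the relation is reducible. This proves the claim. ∎

### 5.3 Proof of Theorem 1.4

Small relations need a separate argument.

**Lemma 5.4.** *Let $x_1,\dots,x_N$ be distinct, let all $c_i\ne0$, and suppose $\sum_ic_ip(x_i)=0$ for every polynomial $p$ of degree at most $3$. Then the $x_i$ span at most $2N/5$ dimensions.*

*Proof.* Let $L\subseteq\mathbb F^N$ be the space of evaluations of affine functions. Let $L^j$ be the span of its $j$-fold coordinatewise products. The spaces $L$ and $L^2$ are orthogonal under the nondegenerate form $\sum_ic_iu_iv_i$. Hence $\dim L+\dim L^2\le N$.

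Kneser's theorem for codes [MZ15] gives $\dim L^2\ge2\dim L-\dim T$, where $T=\{u:uL^2\subseteq L^2\}$. The algebra $T$ is spanned by the indicators of the parts of a partition of $[N]$.

Each of these indicators preserves $L^3$, so each part satisfies the hypothesis by itself. Any four distinct points are $3$-independent, so each part has at least five points. Thus $\dim T\le N/5$ and $3\dim L\le6N/5$. ∎

*Proof of Theorem 1.4.* Choose a large constant $C$, then a small $\delta>0$, then a small $c>0$. Let $\mathcal G$ consist of the tuples $X$ with the following properties, where $B$ ranges over all subspaces of dimension $b\le\delta m$.

- **(T1)** For $C(b+1)\le N\le2t$, no $\lceil N/2\rceil$ entries of $X$ extend, modulo $B$, to an irreducible degree-$d$ relation of size $N$.
- **(T2)** All degree-$(d-1)$ relations among the entries of $X$ modulo $B$ are supported in one *exceptional set* of size at most $C(b+1)$.
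- **(T3)** Any $a\le m/2$ entries of $X$ span at least $0.9a$ dimensions.

*The set $\mathcal G$ has density $1-o(1)$.* There are at most $q^{bm}$ subspaces of dimension $b$. Property (T1) follows from Proposition 5.3 in $\mathbb F^m/B$, with a union bound over $B$ and the at most $t^N$ choices of entries.

If (T2) fails, a random linear combination of the relations has size $a\ge C(b+1)/2$ with positive probability. There are at most $\min\{(qt)^a,q^t\}$ coefficient vectors of that size. For each one, apply Lemma 5.2 to $d-2$ blocks of coordinates and then reveal one more block. This shows that the relation holds with probability $q^{-\Omega(m\min\{a,m^{d-2}\})}$. The union bound is $o(1)$ by the choice of constants.

For (T3), a fixed set of $a$ entries fails with probability at most $2^aq^{-ma/20}$, and there are at most $t^a$ such sets.

*Reducing a dependency.* Let $X,X'\in\mathcal G$. Suppose $\sum_{x\in Z}c_xp(x)=0$ for all $p$ of degree at most $d$, where $Z\subseteq X\cup X'$ is nonempty and all $c_x\ne0$. Write $Z=A\sqcup A'$ with $A\subseteq X$ and $A'\subseteq X'$.

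Start with $B=0$ and the relation $\sum_xc_xx^{\otimes d}=0$. One of $X,X'$ supplies at least half of its points. So while its size is at least $C(\dim B+1)$, property (T1) makes it reducible. Enlarge $B$ accordingly, combine the points on each line into one of them, and discard zero terms.

The size falls by a factor $0.9$ each time. When the process stops, add the remaining points to $B$. Throughout, $\dim B=O(b_*)$, where $b_*=\log m+cm$. This is below $\delta m$ for small $c$.

Modulo $B$, every point of $Z$ is now zero or a nonzero multiple of another point of $Z$. Points that are zero, or proportional to another point of the same tuple, are exceptional by (T2). Add the exceptional points of $X'$ to $B$. We still have $\dim B=O(b_*)$, and every point of $A'$ is now zero or a multiple of a point of $A$.

*The dependency is small.* Let $E,E'$ be the exceptional sets of $X,X'$ for this final $B$. For every affine function $\ell$ on $\mathbb F^m$, the original dependency gives
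$$\sum_{x\in Z}c_x\,\ell(x)\,(x\bmod B)^{\otimes(d-1)}=0 .$$
Rewrite all terms using points of $A$. By (T2), the total coefficient of each $x\in A\setminus E$ is zero.

If no point of $A'$ is a nonzero multiple of $x$, then $\ell=1$ gives $c_x=0$, a contradiction. If exactly one is, say $x'\equiv\mu x$, then
$$c_x\ell(x)+c_{x'}\mu^{d-1}\ell(x')=0\quad\text{for all }\ell .$$
This forces $x=x'$, again a contradiction. So at least two points of $A'$ lie on the line of $x$, and they belong to $E'$.

Distinct points of $A\setminus E$ lie on distinct lines, so $|A|\le|E|+|E'|$. The points of $A'\setminus E'$ also lie on distinct lines, each containing a nonzero point of $A$. Hence $|A'|\le|A|+|E'|$, and $|Z|=O(b_*)\le m/2$.

By (T3) applied to the larger of $A$ and $A'$, the set $Z$ spans at least $0.45|Z|$ dimensions. This contradicts Lemma 5.4. ∎

## References

- **[AAGW26]** O. Alrabiah, S. Arunachalam, S. Grewal, J. Wright. No low-degree tests for quantum states. arXiv:2608.00265.
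- **[ABDY23]** S. Arunachalam, S. Bravyi, A. Dutt, T. Yoder. Optimal algorithms for learning quantum phase states. TQC 2023.
- **[AD25]** S. Arunachalam, A. Dutt. Polynomial-time tolerant testing stabilizer states. STOC 2025.
- **[AHW16]** N. Alon, R. Hod, A. Weinstein. On active and passive testing. *Combin. Probab. Comput.*, 2016.
- **[AR19]** S. Aaronson, G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.
- **[ASW15]** E. Abbe, A. Shpilka, A. Wigderson. Reed–Muller codes for random erasures and errors. *IEEE Trans. Inf. Theory*, 2015.
- **[BFHHL13]** A. Bhattacharyya, E. Fischer, H. Hatami, P. Hatami, S. Lovett. Every locally characterized affine-invariant property is testable. STOC 2013.
- **[BNS13]** A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.
- **[BV10]** A. Bogdanov, E. Viola. Pseudorandom bits for polynomials. *SIAM J. Comput.*, 2010.
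- **[CNS24]** M. Caro, P. Naik, J. Slote. Testing classical properties from quantum data. 2024.
- **[GW10]** W. T. Gowers, J. Wolf. The true complexity of a system of linear equations. *Proc. London Math. Soc.*, 2010.
- **[HHL19]** H. Hatami, P. Hatami, S. Lovett. Higher-order Fourier analysis and applications. *Found. Trends Theor. Comput. Sci.*, 2019.
- **[HKP20]** H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 2020.
- **[KLP12]** T. Kaufman, S. Lovett, E. Porat. Weight distribution and list-decoding size of Reed–Muller codes. *IEEE Trans. Inf. Theory*, 2012.
- **[MT07]** F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- **[MZ15]** D. Mirandola, G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Inf. Theory*, 2015.
- **[TZ12]** T. Tao, T. Ziegler. The inverse conjecture for the Gowers norm over finite fields in low characteristic. *Ann. Comb.*, 2012.
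- **[ZL26]** J. Zhou, F. Leditzky. A mixing time method for estimating the sample complexity of quantum state discrimination. arXiv:2609.40182.
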